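# Kernel probability maps under local stationarity: a counterexample and a short proof of a corrected consistency theorem

Claude

*Autonomous unpublished manuscript*

**Summary:** A risk map shows the probability that a pollutant surpasses a threshold at each location. García-Soidán and Menezes (2017) proposed two kernel estimators of this probability and stated that both are consistent for mixing random fields with an unknown trend, as the bandwidths tend to zero. That statement cannot be proved at full strength. It is false when its density hypothesis is imposed at distinct sites, and vacuous otherwise. We give a Gaussian counterexample in which the variance tends to 1/12. Under the original hypotheses and mild regularity of the kernel and design, consistency at all thresholds holds exactly when the field is pairwise independent and the local sample size diverges. We then give a short proof of a corrected theorem for mixing fields with a continuous marginal distribution. It requires the same regularity, a spatial bandwidth and a local sample size that both diverge, and a trend that is asymptotically constant over the smoothing window. The proof consists of one pointwise inequality and one second moment.

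**Keywords:** Consistency; Distribution estimation; Kernel method; Local stationarity.

## 1. INTRODUCTION

Environmental regulations set limits on the concentration of toxic elements, and monitoring data are used to locate the zones where those limits are likely to be surpassed. If $Z(s)$ is the concentration at location $s$, this amounts to estimating

$$F_s(x)=P(Z(s)\le x)$$

from one realization of the process, observed at finitely many sites.

The usual geostatistical tools are based on the indicator variogram (Journel, 1983; Goovaerts, 1997). To avoid fitting a variogram and a trend, García-Soidán and Menezes (2017), hereafter GM, smooth the indicators twice: first among observations with similar values, and then among neighboring sites. Their main theoretical result, stated in their Section 2.1 and argued in their Appendices B and C, is that the bias and variance of the two resulting estimators tend to zero. We know of no other proof of it and of no published correction.

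Our aim was a simpler proof of that result. **This aim cannot be met as stated, because the assertion about the variance is false.** The first smoothing step moves each observation by no more than a multiple of its bandwidth, so it has no asymptotic effect. The two-step estimators therefore behave like the one-step estimator that GM themselves discard as inconsistent. We determine exactly what remains true under their hypotheses, and we prove consistency of the same estimators under corrected ones.

The obstacle is of a known kind. Dense sampling of a bounded region does not average out correlated errors (Hart and Wehrly, 1986; Lahiri, 1996). In a spatio-temporal infill setting, Lu et al. (2008) found that spatial smoothing reduces the variance only when there is a nugget effect. Zhang (2004) used equivalence of Gaussian measures to rule out consistent estimation of covariance parameters.

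The remedy is also known. Dahlhaus (1997) let the trend vary on the scale of the whole observation domain. Kurisu (2022) and Kurisu and Matsuda (2024) developed this framework for regression with irregularly spaced spatial data. For time series, one-step kernel estimators of a slowly changing distribution function appear in Das and Politis (2021) and Phandoidaen and Richter (2022). We borrow the rescaling from this literature, together with two standard devices: bracketing a smoothed distribution function between shifts of an unsmoothed one, and splitting a second moment into diagonal and off-diagonal terms. Our contribution is to apply them to the two-step estimators and to characterize when these are consistent. The corrected proof treats both estimators at once and needs no densities of the field, Taylor expansions or mixing rate.

Section 2 sets out the model, with the bias and variance in Section 2.1 and the consistency theorems in Section 2.2. Section 3 gives the counterexample and shows that no other estimator is consistent throughout the original model. Conclusions follow in Section 4, and the remaining proofs are in the Appendices.

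## 2. METHODS

The model is

$$Z(t)=\mu(t)+Y(t),\qquad t\in\mathbb R^d,$$

with $\mu$ deterministic and $Y$ strictly stationary with mean zero. Let $G$ be the distribution function of $Y(0)$. For a target site $s$ and a threshold $x$, we always write $y=x-\mu(s)$, so that $F_s(x)=G(y)$. The indicator covariance is

$$c_y(t)=\operatorname{Cov}\left(I_{\{Y(0)\le y\}},\,I_{\{Y(t)\le y\}}\right).$$

The hypotheses of GM can be grouped as follows.

- **(H1)** The vector $(Z(t_1),\dots,Z(t_4))$ has a density that is continuously differentiable in the sites and in the values.
- **(H2)** The field is $\alpha$-mixing, with $\alpha(r)=O(r^{-\theta})$ for some $\theta>0$.
- **(H3)** The sites are $s_i=\beta u_i$, where $\beta=\beta_n\to\infty$ and $u_1,\dots,u_n$ are independent, with density $g_0$ on a bounded set $D_0$.
- **(H4)** The kernels $K$ on $\mathbb R^d$ and $K_1,K_2$ on $\mathbb R$ are symmetric, compactly supported densities.
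- **(H5)** The bandwidths satisfy $h+h_1+h_2+n^{-2}h_1^{-1}h^{-d}\beta^d\to0$.

We impose (H1) at distinct sites. If repeated sites were included, no process would satisfy it, since $(Z(t),Z(t))$ is concentrated on a line.

As in GM, the data have the finite-dimensional laws of $Z$ conditionally on the sites, and expectations also average over the sites. Bandwidths are deterministic. Conditions (H3) and (H4) are assumed throughout. After rescaling the bandwidths by constants, we may suppose that each kernel vanishes outside the closed unit ball. The only consequence of mixing that we use is $|c_y(t)|\le\alpha(\|t\|)\le1/4$.

The calculations of GM involve $\int K^2$, replace $g_0$ near the origin by $g_0(0)$, and divide by $g_0(0)$. We make the corresponding regularity condition explicit.

- **(R)** $\int K^2<\infty$, and there are constants $0<g_-\le g_+<\infty$ such that, for all large $n$, $g_-\le g_0(t/\beta)\le g_+$ whenever $\|t-s\|\le h$.

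Under (R), the expected number of sites within distance $h$ of $s$ is of the order of the *local sample size*

$$N=n(h/\beta)^d .$$

### 2.1. Bias and variance of the distribution estimators

Define the weights

$$X_i=K\Big(\frac{s-s_i}{h}\Big),\qquad S=\sum_iX_i,\qquad w_i=\frac{X_i}{S},\qquad 
a_{ij}=\frac{K_1\big(\frac{Z(s_i)-Z(s_j)}{h_1}\big)}{\sum_lK_1\big(\frac{Z(s_i)-Z(s_l)}{h_1}\big)} .$$

If $S=0$, we set all $w_i=0$. If the denominator of $a_{ij}$ vanishes, which is impossible when $K_1(0)>0$, we set $a_{ij}=I_{\{i=j\}}$. With $\mathcal K_2(z)=\int_{-\infty}^zK_2$, the estimators (3), (5) and (7) of GM are

$$\hat F_0(x)=\sum_iw_iI_{\{Z(s_i)\le x\}},$$

$$\hat F_1(x)=\sum_{i,j}w_ia_{ij}I_{\{Z(s_j)\le x\}},\qquad 
\hat F_2(x)=\sum_{i,j}w_ia_{ij}\,\mathcal K_2\Big(\frac{x-Z(s_j)}{h_2}\Big).$$

GM assert that (H1)–(H5) make the bias and variance of $\hat F_1(x)$ and $\hat F_2(x)$ tend to zero, for fixed $s$ and $x$.

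We compare all three estimators with the unobservable average

$$\hat G(y)=\sum_iw_iI_{\{Y(s_i)\le y\}} .$$

Put

$$\Delta=h_1+h_2+\sup_{\|t-s\|\le h}|\mu(t)-\mu(s)|,\qquad \omega=\sup_{z\in\mathbb R}\{G(z+\Delta)-G(z-\Delta)\}.$$

For $\hat F_0$ and $\hat F_1$ one may take $h_2=0$. A continuous distribution function is uniformly continuous, so $\omega\to0$ whenever $G$ is continuous and $\Delta\to0$.

**Lemma 2.1.** *For $k=0,1,2$, every sample and every $x$,*

$$\hat G(y-\Delta)\le\hat F_k(x)\le\hat G(y+\Delta).\tag{1}$$

*Consequently, $E|\hat F_k(x)-\hat G(y)|\le\omega$.*

The lemma removes the data-dependent weights $a_{ij}$, which are the source of the four-variate densities in GM. What remains is a second moment. Let $p_n$ be the probability density proportional to $K(v)\,g_0((s-hv)/\beta)$, and let

$$V_n(y)=\iint c_y\big(h(v-v')\big)\,p_n(v)\,p_n(v')\,dv\,dv'$$

be the average indicator covariance over the smoothing window.

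**Theorem 2.2.** *Suppose that (R) holds, $G$ is continuous, $\Delta\to0$ and $N\to\infty$. The trend and the target site may depend on $n$. Then, for $k=0,1,2$ and uniformly in $x$,*

$$E\hat F_k(x)-F_s(x)\to0,\qquad \operatorname{Var}\hat F_k(x)=V_n(y)+o(1).$$

Both results are proved in Appendix A.

### 2.2. Consequences for the selection of the bandwidths

When $h\to0$, only short lags enter $V_n$, and mixing gives no control over them. The next theorem, proved in Appendix B, shows how much of the original assertion survives.

**Theorem 2.3 (shrinking window).** *Assume (H1)–(H5) and (R). Fix $\mu$, $s$, $k\in\{1,2\}$ and a threshold $x$ with $F_s(x)>0$. Then $\hat F_k(x)\to F_s(x)$ in probability if and only if both of the following hold:*

*(a) $N\to\infty$;*

*(b) the event $\{Z(s)\le x\}$ is independent of $Z(t)$ for each $t\ne s$.*

*In particular, $\hat F_k$ is consistent at all thresholds if and only if $N\to\infty$ and the variables $Y(t)$, $t\in\mathbb R^d$, are pairwise independent.*

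Condition (a) does not follow from (H5). For example, $\beta^d=n^{3/4}$, $h^d=n^{-1/2}$ and $h_1=h_2=n^{-1/4}$ satisfy (H5) but give $N=n^{-1/4}$.

For dependent data, consistency is recovered by making the window wide relative to the range of dependence, while keeping it narrow relative to the variation of the trend.

**Theorem 2.4 (corrected consistency theorem).** *Suppose that (R) holds, $G$ is continuous and $\alpha(r)\to0$ as $r\to\infty$. The trend and the target site may depend on $n$. If*

$$h\to\infty,\qquad N\to\infty,\qquad \Delta\to0,$$

*then, for $k=0,1,2$,*

$$\sup_xE\big(\hat F_k(x)-F_s(x)\big)^2\to0 .$$

*Proof.* By (R), $p_n\le(g_+/g_-)K$ for large $n$. Dominated convergence gives

$$\sup_y|V_n(y)|\le\Big(\frac{g_+}{g_-}\Big)^2\iint\alpha(h\|v-v'\|)K(v)K(v')\,dv\,dv'\to0 .$$

Now apply Theorem 2.2. ∎

**Remark 2.5.** Theorem 2.4 covers trends that are rescaled as in Dahlhaus (1997). Let $\mu(t)=m(t/\beta)$ and $s=\beta u_0$, where $m$ and $g_0$ are continuous at the interior point $u_0$ of $D_0$, $g_0(u_0)>0$ and $\int K^2<\infty$. Then (R) and the three limits in the theorem hold as soon as

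$$h_1+h_2\to0,\qquad h\to\infty,\qquad h/\beta\to0,\qquad n(h/\beta)^d\to\infty .$$

If $n\ge\beta^d$, one may take $h=\sqrt\beta$. No lower bound on $h_1$ or $h_2$ is needed. Thus the spatial bandwidth that should tend to zero is $h/\beta$, measured in the coordinates of $D_0$.

## 3. GAUSSIAN STUDIES

Both studies are exact calculations with the same field. Take an even function $\phi\in C^\infty(\mathbb R^d)$, supported in the ball of radius $1/2$, with $\int\phi^2=1$, and set $C=\phi*\phi$. Since

$$C(t-t')=\int\phi(t-u)\phi(t'-u)\,du,$$

the function $C$ is a smooth covariance, with $C(0)=1$ and $C(t)=0$ for $\|t\|>1$. Let $W$ be a centered Gaussian field with this covariance, and put

$$Y(t)=W(t)+\varepsilon(t),\tag{2}$$

where the nugget terms $\varepsilon(t)$ are standard normal, independent of each other and of $W$.

At four distinct sites, the covariance matrix is the identity plus $(C(t_i-t_j))_{i,j}$. This expression is smooth and invertible for all $t_1,\dots,t_4$. Hence (H1) holds for every smooth trend, and the density formula even extends smoothly to coinciding sites. The restrictions of $Y$ to sets more than distance 1 apart are independent, so (H2) holds too.

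### 3.1. Study 1: a counterexample

**Proposition 3.1.** *Let $Y$ be given by (2), with $\mu=0$ and $g_0$ uniform on $[-1,1]^d$. Take bounded kernels satisfying (H4), and*

$$\beta=n^{1/(4d)},\qquad h=h_1=h_2=n^{-1/(4d)} .$$

*Then (H1)–(H5) hold, but at every fixed site $\operatorname{Var}\hat F_k(0)\to1/12$ for $k=1,2$.*

*Proof.* We have $N=n^{1/2}$ and $n^{-2}h_1^{-1}h^{-d}\beta^d=n^{-3/2+1/(4d)}$. Thus (H1)–(H5) and the hypotheses of Theorem 2.2 hold.

A centered bivariate normal vector with correlation $\rho$ has both coordinates negative with probability $1/4+\arcsin(\rho)/(2\pi)$ (Sheppard, 1899). Therefore, for $t\ne0$,

$$c_0(t)=\frac1{2\pi}\arcsin\frac{C(t)}2,$$

which tends to $1/12$ as $t\to0$. Almost every lag in $V_n(0)$ is nonzero and has length at most $2h$. Hence $V_n(0)\to1/12$. ∎

The estimators are bounded, so they cannot converge in probability to a constant. Our conventions for zero denominators play no role here: $P(S=0)\to0$ by Appendix A, and one may choose $K_1(0)>0$.

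**Remark 3.2.** The argument of GM fails at their relation (A.3). There, mixing is used to factorize the joint density of two distant values $Z(\beta u)$ and $Z(\beta u')$, conditionally on $Z(\beta u)=Z(s)$ and $Z(\beta u')=Z(s)$. Under this conditioning the two values are equal, however distant their sites are.

### 3.2. Study 2: no other estimator succeeds

One might hope to keep the original model, with its fixed unknown trend, and change only the bandwidth rule or the estimator. The following result excludes this.

**Proposition 3.3.** *Let $Y$ be given by (2), with any design satisfying (H3), and fix $s$ and $x$. No sequence of functions of the sites and observations is consistent for $F_s(x)$ under both of the smooth trends $\mu_0(t)=0$ and $\mu_1(t)=C(t-s)$.*

The proof, in Appendix C, is an instance of the Gaussian change of measure that goes back to Cameron and Martin (1944). Some restriction on the model, such as the slow variation of the trend in Theorem 2.4, is therefore unavoidable.

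## 4. CONCLUSIONS

Under the hypotheses of GM and condition (R), the two-step estimators are asymptotically unbiased when the local sample size diverges, but they are consistent at all thresholds only for pairwise independent fields. For mixing fields with a continuous marginal distribution, Theorem 2.4 restores consistency by using a growing window over which the trend is nearly constant. It replaces the original statement and does not imply it. In both regimes, the one-step estimator has the same limiting bias and variance as the two-step ones.

These results are asymptotic and, except for Proposition 3.3, concern deterministic bandwidths. They do not contradict the finite-sample comparisons of GM, in which the bandwidths are sample percentiles.

## APPENDIX

All the estimators take values in $[0,1]$, so convergence in probability, in mean and in mean square are equivalent for them. Theorem 2.4 depends only on Appendix A.

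### A. PROPERTIES OF $\hat F_k(x)$

**Proof of Lemma 2.1.** If $w_ia_{ij}>0$, then $\|s_i-s\|\le h$ and $|Z(s_j)-Z(s_i)|\le h_1$. Therefore

$$\big|(Z(s_j)-x)-(Y(s_i)-y)\big|=\big|Z(s_j)-Z(s_i)+\mu(s_i)-\mu(s)\big|\le\Delta-h_2 .$$

So $Y(s_i)\le y-\Delta$ forces $Z(s_j)\le x-h_2$, while $Y(s_i)>y+\Delta$ forces $Z(s_j)>x+h_2$. It follows that both $I_{\{Z(s_j)\le x\}}$ and $\mathcal K_2((x-Z(s_j))/h_2)$ lie between $I_{\{Y(s_i)\le y-\Delta\}}$ and $I_{\{Y(s_i)\le y+\Delta\}}$.

Multiply by $w_ia_{ij}$ and sum, using $\sum_ja_{ij}=1$. This gives (1) for $k=1,2$. The case $k=0$ is the same argument with $a_{ij}=I_{\{i=j\}}$.

The weights $w_i$ depend only on the sites, so

$$E\hat G(z)=P(S>0)\,G(z)\qquad\text{for all }z.\tag{A.1}$$

Both $\hat F_k(x)$ and $\hat G(y)$ lie between the bounds in (1). By (A.1), the difference between those bounds has mean at most $\omega$. ∎

**Proof of Theorem 2.2.** Let $\nu=EX_1$. The substitution $s_1=s-hv$ gives

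$$EX_1^r=(h/\beta)^d\int K(v)^r\,g_0\big((s-hv)/\beta\big)\,dv,\qquad r=1,2 .$$

Hence, by (R),

$$q:=\frac{EX_1^2}{n\nu^2}\le\frac{g_+\int K^2}{g_-^2\,N}\to0 .$$

The variable $L=S/(n\nu)$ has mean 1 and variance at most $q$. In particular, $P(S=0)\le E(L-1)^2\le q$. By Lemma 2.1 and (A.1), the bias is at most $\omega+q$ in absolute value, and so tends to zero.

For the variance, consider

$$T=L\,\big(\hat G(y)-G(y)\big)=\frac1{n\nu}\sum_iX_i\big(I_{\{Y(s_i)\le y\}}-G(y)\big),$$

where the second equality also holds when $S=0$. Then

$$\hat F_k(x)-F_s(x)-T=\big(\hat F_k(x)-\hat G(y)\big)+(1-L)\big(\hat G(y)-G(y)\big).$$

Since $|\hat F_k(x)-\hat G(y)|\le1$ and $|\hat G(y)-G(y)|\le1$, the right side has $L^2$ norm at most $\sqrt\omega+\sqrt q$.

Now expand $T^2$, condition on the sites, and separate the $n$ diagonal terms from the $n(n-1)$ others:

$$ET^2=q\,G(y)\big(1-G(y)\big)+\frac{n-1}{n}\cdot\frac{E[X_1X_2\,c_y(s_2-s_1)]}{\nu^2}.$$

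The substitutions $s_1=s-hv$ and $s_2=s-hv'$ show that the last fraction equals $V_n(y)$. As $|V_n(y)|\le1/4$, we conclude that

$$E\big(\hat F_k(x)-F_s(x)\big)^2=ET^2+o(1)=V_n(y)+o(1).$$

Subtracting the squared bias gives the variance. None of the error bounds depends on $x$. ∎

### B. PROPERTIES OF $\hat F_k(x)$ FOR A SHRINKING WINDOW

**Proof of Theorem 2.3.** Write $F_{t',t}$ for the distribution function of $(Z(t'),Z(t))$.

*Continuity.* By (H1), $G$ is continuous. Pointwise convergence of probability densities to a probability density implies convergence in $L^1$ (Scheffé, 1947). Applying this to (H1) and taking marginals gives, for $t\ne s$ and all $z,z'$,

$$F_{t'}(z)\to F_s(z),\qquad F_{t',t}(z,z')\to F_{s,t}(z,z')\qquad\text{as }t'\to s.\tag{B.1}$$

Let $b\in[-\infty,\infty]$ be a limit point of $\mu(t')-\mu(s)$ as $t'\to s$. The first limit in (B.1) gives $G(z-b)=G(z)$ for all $z$, which forces $b=0$. Thus $\mu$ is continuous at $s$, and (H5) yields $\Delta\to0$ and $\omega\to0$.

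*Sufficiency.* By (b) and stationarity, $c_y(t)=0$ for all $t\ne0$. Hence $V_n(y)=0$, and (a) allows us to apply Theorem 2.2.

*Necessity.* Suppose that $\hat F_k(x)\to F_s(x)$ in probability. Lemma 2.1 gives $E|\hat F_k(x)-\hat F_0(x)|\le2\omega$, so $\hat F_0(x)\to F_s(x)$ in mean. Since $F_s(x)>0$ and $\hat F_0(x)=0$ on $\{S=0\}$, we have $P(S=0)\to0$.

Let $b_d$ be the volume of the unit ball. By (R), for large $n$,

$$P(S=0)\ge P(\|s_1-s\|>h)^n\ge\big(1-g_+b_dN/n\big)^n .$$

The right side stays away from zero along any subsequence on which $N$ is bounded. This proves (a).

Next fix $t\ne s$ and $x'\in\mathbb R$. Conditioning on the sites,

$$E\big[\hat F_0(x)\,I_{\{Z(t)\le x'\}}\big]=E\sum_iw_i\,F_{s_i,t}(x,x').$$

The left side tends to $F_s(x)F_t(x')$. On the right, the weights sum to $I_{\{S>0\}}$ and vanish unless $\|s_i-s\|\le h$. By (B.1), the right side therefore tends to $F_{s,t}(x,x')$. Hence $F_{s,t}(x,x')=F_s(x)F_t(x')$ for all $x'$, which is (b).

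Finally, at thresholds with $F_s(x)=0$, condition (b) is automatic and the sufficiency argument still applies. By stationarity, (b) holds for all $x$ exactly when $Y$ is pairwise independent. This gives the last assertion. ∎

### C. PROPERTIES OF AN ARBITRARY ESTIMATOR

**Proof of Proposition 3.3.** Let $P_0$ and $P_1$ be the laws of the sites and observations under $\mu_0$ and $\mu_1$. Put $\Lambda=\exp(W(s)-1/2)$, so that $E\Lambda=1$ and $E\Lambda^2=e$.

Condition on the sites, and let $U=(Y(s_1),\dots,Y(s_n))$. The vector $(U,W(s))$ is centered Gaussian, with $\operatorname{Cov}(U_i,W(s))=C(s_i-s)=\mu_1(s_i)$. Hence, for $\lambda\in\mathbb R^n$,

$$E\big[\Lambda\,e^{\lambda\cdot U}\big]=\exp\Big(\tfrac12\operatorname{Var}(\lambda\cdot U)+\sum_i\lambda_i\,\mu_1(s_i)\Big).$$

This is the moment generating function of the observations under $\mu_1$. So weighting by $\Lambda$ turns the law of the data under $\mu_0$ into their law under $\mu_1$.

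Averaging over the sites and applying the Cauchy–Schwarz inequality, we obtain

$$P_1(A)=E_0[\Lambda I_A]\le\sqrt{e\,P_0(A)}$$

for every $n$ and every event $A$ determined by the data. A sequence of statistics that converges in probability to a constant under $P_0$ must therefore converge to the same constant under $P_1$.

However, $F_s(x)$ equals $\Phi(x/\sqrt2)$ under $\mu_0$ and $\Phi((x-1)/\sqrt2)$ under $\mu_1$, where $\Phi$ is the standard normal distribution function. These values differ, so no estimator is consistent under both trends. ∎
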